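\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\yh}{\hat y}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}

\title{When Gradient Descent Needs a Sparse Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent on a sparsely connected network learns one feature out of $d$ from $O(\log d)$ examples. Amid and Warmuth asked whether the sparse network is required. The known lower bounds for general fully connected networks assume a rotation invariant initialization, and the only nondegenerate i.i.d.\ initialization of this kind is the Gaussian. We answer the question for every i.i.d.\ initialization whose density is bounded below on some interval. If its moments are finite, then a fully connected input layer of width $d^\beta$ needs $d^{1/\beta-o(1)}$ examples, regardless of the upper layers, the loss, the step sizes and the training time. We also determine the exact exponent. It is a staircase function of $\beta$ that is read off from the nonzero cumulants of the initialization. In particular, the linear lower bound known for the Gaussian is false for the standard uniform initialization. It follows that polynomial width and subpolynomially many examples are compatible if and only if the initialization is so heavy-tailed that the fully connected layer already contains the sparse network.
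\end{abstract}

\section{Introduction}

When the label is one of $d$ input features, a linear neuron trained with gradient descent (GD) needs on the order of $d$ examples, whereas the exponentiated gradient (EG) updates need $O(\log d)$ \cite{eg,span}. Amid and Warmuth \cite{reparam} showed that in continuous time the unnormalized EG update is GD on a reparameterized neuron. The discrete version retains the regret bounds \cite{winnow}. The reparameterized neuron has a single edge leaving each input, unlike a typical network:
\begin{align*}
\yh(x)&=\textstyle\sum_{i=1}^d u_i^2\,x_i\,, && \text{(sparse)}\\
\yh(x)&=\Phi(Wx,a)\,,\quad W\in\RR^{m\times d}. && \text{(fully connected)}
\end{align*}
Here $m$ is the width of the input layer, and $\Phi$ is the rest of the network, with parameters $a$. The ``deep open question'' of \cite{reparam} is whether a sparse network is required for obtaining sparse solutions efficiently.

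A partial answer comes from symmetry. If the initial $W$ is rotation invariant, then so is GD, and a sparse target is as hard as a dense one \cite{ng,spindly}. This covers the Gaussian initialization. It says nothing about the equally standard uniform initialization \cite{glorot}, or about a truncated Gaussian. The initial weights then carry information about the coordinate axes, and a wide network might extract it. We determine how much can be extracted.

\paragraph{Contributions}
Let the entries of $W$ be initialized i.i.d.\ from a distribution $\mu$ whose density is bounded below on some interval, and let $\kappa_r$ be the $r$-th cumulant of $\mu$.
\begin{itemize}
\item We bound the information about a test input that passes through a fully connected layer trained on $n$ examples (Theorem~\ref{thm:main}). The bound holds for every choice of upper layers and every training time.
\item For centered $\mu$ with finite moments, we show that the best network of width $d^\beta$, $\beta\ge1$, learns a single feature from $d^{\alpha^*(\beta)+o(1)}$ examples and no fewer, where
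\begin{equation}\label{eq:stair}
\alpha^*(\beta)=\min_{k\ge1:\ \kappa_{k+1}\neq0}\ \max\Big\{\frac1k\,,\ 1-\frac{\beta-1}{k}\Big\}\ \ge\ \frac1\beta
\end{equation}
(Theorem~\ref{thm:stair}). Every exponent below $1$ is attained by one GD step on a reparameterized linear neuron placed on top of the input layer.
\item For the uniform initialization and $\log d\ll n\le d^{o(1)}$, the required width is given by $\log m=(1+o(1))\log^2 d\,/\log(n/\log d)$ (Theorem~\ref{thm:quasi}).
\item Polynomial width permits learning from subpolynomially many examples if and only if $\mu$ has an infinite moment. This is also exactly when a random layer of polynomial width contains the sparse network (Theorem~\ref{thm:dich}).
\end{itemize}
The lower bounds apply to all architectures above the input layer. The networks that match them are built for the purpose, and we do not claim that ordinary ReLU networks attain these rates.

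\paragraph{Previous work}
Lower bounds from rotation invariance appear in \cite{ng,span,lza,spindly}, and for noisy labels in \cite{noise,ghosh}. For arbitrary initializations, a rank argument gives linear lower bounds for kernel methods \cite{span} and for linear networks with at most two layers \cite{spindly}. A general i.i.d.\ initialization retains only permutation and possibly sign symmetry. These symmetries are used in \cite{lza,abbe} for other targets and for running time. They cannot give a polynomial sample bound for a single feature, because EG$^\pm$ has them too. Abbe et al.\ \cite{parity} show that the initial distribution matters for learning parities. We know of no earlier polynomial sample lower bound for a single feature that allows both arbitrary upper layers and a non-Gaussian i.i.d.\ initialization.

Our main tool is an Edgeworth-type expansion in a dimension that may be nearly as large as the number of summands. Its proof combines Lindeberg's replacement method with the splitting off of a smooth component, a device used in fixed dimension by Bally and Caramellino \cite{bally}. Bounding information by a covering is due to Yang and Barron \cite{yb}. The upper bounds borrow from independent component analysis the idea of locating coordinate axes with cumulants \cite{comon,fastica}. A single large EG$^\pm$ step, which we use in Section~\ref{sec:dich}, also appears in \cite{noise}.

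\paragraph{Some basic notation}
We write $|\cdot|$ for the Euclidean norm and $\theta^{\odot k}$ for the element-wise power. Total variation distance, relative entropy and mutual information are $\TV$, $\KL$ and $I(\cdot\,;\cdot)$. Logarithms are natural, and $d\ge3$. The constant $C$ may change from line to line.

\section{Fully Connected Input Layers}

The $n$ training inputs are the rows of $X\in\{\pm1\}^{n\times d}$, and their labels form the vector $y$. Unless stated otherwise, these inputs and the test input $x$ are independent and uniform on $\{\pm1\}^d$. In the \emph{single feature problem} the label of $x$ is $x_J$, for a uniformly random index $J$. The \emph{risk} is $\E(\yh(x)-x_J)^2$, averaged over all randomness. Predicting $0$ has risk $1$.

A \emph{fully connected learner} of width $m$ starts from a matrix $W_0\in\RR^{m\times d}$ with i.i.d.\ entries from $\mu$. It makes any number of updates of the form
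\begin{equation}\label{eq:update}
W_{t+1}=\sum_{j\le t}N_{tj}W_j+M_tX
\end{equation}
and then predicts $\yh(x)=\Phi(W_Tx,a_T)$. The function $\Phi$ is any measurable function, and $a_0$ depends only on an independent random seed. The matrices $N_{tj}\in\RR^{m\times m}$ and $M_t\in\RR^{m\times n}$ and the parameters $a_{t+1}$ may be any measurable functions of $X$, $y$, the seed, and the past activations $W_0X^\top,\dots,W_tX^\top$.

By the chain rule, the gradient of any training loss with respect to $W$ has the form $MX$. So \eqref{eq:update} includes GD and stochastic GD with any step sizes, momentum and weight decay. The upper layers may have any structure and may be trained by any rule, including mirror descent. Coordinate-wise methods such as Adam are allowed in the upper layers, but not in the input layer.

\begin{proposition}\label{prop:view}
The prediction $\yh(x)$ is a function of $X$, $y$, the seed, and the \emph{view}
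\[
V=\big(W_0X^\top,\ W_0x,\ Xx,\ \one^\top x\big).
\]
\end{proposition}
\begin{proof}
By induction, $W_t=NW_0+MX$, where $N$, $M$ and $a_t$ are functions of $X$, $y$, the seed and $W_0X^\top$. Hence $W_Tx=N\,W_0x+M\,Xx$.
\end{proof}

Because $V$ includes $\one^\top x$, shifting or rescaling $\mu$ gives an equivalent view. In lower bounds we may therefore assume that $\mu$ is \emph{standardized}, with mean $0$ and variance $1$. In particular, the scale of the initialization plays no role.

We call $\mu$ \emph{spread} if there are $c\in(0,1]$ and an interval of length $2c$ on which $\mu$ dominates $c$ times Lebesgue measure. The uniform, Gaussian, truncated Gaussian, Laplace and Student distributions are all spread.

The \emph{leverage} $\lambda$ of $X$ is the largest diagonal entry of the orthogonal projection onto its row space. Thus $1/d\le\operatorname{rank}(X)/d\le\lambda\le1$. If $X$ is uniformly random and $n=o(d)$, then $XX^\top\succeq\frac d2I$ with probability $1-o(1)$ \cite[Theorem~5.39]{versh}. In that case $\lambda\le2n/d$.

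\section{The Information Bound}

Our main result says that the view reveals little about the test input.

\begin{theorem}\label{thm:main}
Let $\mu$ be standardized and spread. Let $1\le k<k'<K$ be integers such that $b=(\E_{w\sim\mu}|w|^K)^{1/K}$ is finite and $\kappa_{j+1}=0$ whenever $k<j<k'$. Fix $X\in\{\pm1\}^{n\times d}$ with leverage $\lambda$, and set
\[
\zeta=C_0\,\lambda\,(Kb\log d)^{15}.
\]
Then there is a random variable $\widetilde V$ such that
\begin{align*}
\TV\big((x,V),(x,\widetilde V)\big)&\le\mathcal E:=C\big(\zeta^{1/3}+md\,\zeta^{K/6}\big),\\
I(x;\widetilde V)&\le\mathcal I:=C\left(\binom{n+k+1}{k}\log(md)+m\,\zeta^{k'}\right).
\end{align*}
The constants $C_0$ and $C$ depend only on the spread constant $c$.
\end{theorem}

The choice $k'=k+1$ is always allowed. The two terms of $\mathcal I$ have a simple meaning. The cumulants of order at most $k+1$ expose only about $n^k$ statistics of $x$, however wide the layer is. The higher cumulants expose more statistics, but each neuron supplies only about $(n/d)^{k'}$ nats about them.

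The theorem is trivial for $\zeta\ge1$. So assume that $\zeta<1$ and that $C_0$ is large. After deleting dependent rows, we may also assume that $X$ has rank $n$. Let $\Xi\in\RR^{n\times d}$ have orthonormal rows with the same span as those of $X$. Its columns $\xi_i$ satisfy $\sum_i\xi_i\xi_i^\top=I$ and $|\xi_i|^2\le\lambda$. Given $x$, the $m$ rows of $(W_0X^\top,W_0x)$ are, up to a fixed invertible linear map, independent samples from
\[
P_x=\text{the law of }\sum_{i=1}^dw_i\,\big(\xi_i,\ x_i/\sqrt d\big)\in\RR^{n+1},\qquad w_i\text{ i.i.d.\ from }\mu .
\]

We describe $P_x$ by a polynomial in $z=(u,v)\in\RR^n\times\RR$. A homogeneous polynomial of degree $r$ can be written as $B(z)=\langle T,z^{\otimes r}\rangle$ with $T$ symmetric. Let $\|B\|$ be the Frobenius norm of $T$. Symmetrizing a tensor does not increase this norm, so $\|BB'\|\le\|B\|\|B'\|$. Let $\cP$ be the algebra of polynomials in which all terms of degree $K$ or more are discarded. Writing $B^{(r)}$ for the part of degree $r$, define for $R>0$ the submultiplicative norm
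\[
\|B\|_R=\sum_{r<K}R^r\,\|B^{(r)}\| .
\]
With $\Lambda(t)=\sum_{r=2}^{K-1}\kappa_rt^r/r!$, put
\[
\Delta_i=\Lambda\Big(\xi_i^\top u+\frac{x_iv}{\sqrt d}\Big)-\Lambda(\xi_i^\top u)-\frac{v^2}{2d}\,,\qquad D_x=\sum_{i=1}^d\Delta_i .
\]
The moment--cumulant formula expresses $\kappa_r$ as a sum over set partitions $\pi$, with coefficients of total size $\sum_\pi(|\pi|-1)!\le r^r$. Therefore
\begin{equation}\label{eq:cum}
|\kappa_r|/r!\le(eb)^r\qquad(r\le K).
\end{equation}
From now on $R=\lambda^{-1/6}/(4eb)$ and $\omega_i=x_i\xi_i/\sqrt d$. Call $x\in\{\pm1\}^d$ \emph{typical} if $|\sum_i\omega_i|\le\lambda^{1/3}$. Since $\E|\sum_i\omega_i|^2=n/d\le\lambda$, a uniform $x$ is atypical with probability at most $\lambda^{1/3}$. The next two statements are proved in Appendices~\ref{app:size} and~\ref{app:exp}.

\begin{lemma}\label{lem:size}
If $x$ is typical, then the coordinates can be ordered so that for all $0\le l\le d$,
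\[
\Big|\sum_{i\le l}\omega_i\Big|\le2\lambda^{1/3}\qquad\text{and}\qquad\Big\|\sum_{i>l}\Delta_i\Big\|_R\le\frac12 .
\]
\end{lemma}

\begin{proposition}\label{prop:exp}
There are a number $L$ with $1\le L\le\zeta^{1/6}R/4$ and probability measures $Q_D$ on $\RR^{n+1}$, indexed by the $D\in\cP$ with $D(0)=0$ and $\|D\|_L\le1$, such that
\begin{enumerate}
\item[(i)] $\KL(Q_D\,\|\,Q_{D'})\le15\,\|D-D'\|_L^2$ for all such $D$ and $D'$;
\item[(ii)] $\TV(P_x,Q_{D_x})\le Cd\,\zeta^{K/6}$ for every typical $x$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $x_i=\pm1$, we have $D_x=D^0+\sum_ix_iA_i$, where $D^0$ does not depend on $x$ and
\[
A_i^{(r)}=\frac{\kappa_r}{r!}\sum_{j\text{ odd}}\binom rj(\xi_i^\top u)^{r-j}\Big(\frac v{\sqrt d}\Big)^j .
\]
By the assumption on the cumulants, $\sum_ix_iA_i=D_x^{\rm low}+D_x^{\rm high}$, where the first term contains the degrees $r\le k+1$ and the second contains the degrees $r\ge k'+1$.

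\emph{The high part is small.} From \eqref{eq:cum} and $1/d\le\lambda$ we get $\|A_i^{(r)}\|\le(2eb)^r\lambda^{(r-1)/2}/\sqrt d$. Because $\E xx^\top=I$,
\[
\E\Big\|\sum_ix_iA_i^{(r)}\Big\|^2=\sum_i\|A_i^{(r)}\|^2\le(2eb)^{2r}\lambda^{r-1}.
\]
The bound on $L$ gives $2ebL\le(\zeta/\lambda)^{1/6}/8$, and in particular $2ebL\sqrt\lambda\le1/2$. Minkowski's inequality now yields
\begin{equation}\label{eq:high}
\E\|D_x^{\rm high}\|_L^2\le\Big(\sum_{r>k'}(2ebL)^r\lambda^{(r-1)/2}\Big)^2\le4(2ebL)^{2k'+2}\lambda^{k'}\le\zeta^{k'} .
\end{equation}

\emph{The low part has few coordinates.} It is $v$ times a polynomial of degree at most $k$ in $n+1$ variables. So it lies in a space of dimension $N=\binom{n+k+1}{k}$. If $x$ is typical, then so is $-x$, and Lemma~\ref{lem:size} gives $\|D_{\pm x}\|_L\le1/2$. Hence $\|D^0\|_L\le1/2$ and $\|D_x^{\rm low}\|_L\le1/2$. The ball of radius $1/2$ in an $N$-dimensional normed space contains an $m^{-1/2}$-net with at most $(1+\sqrt m)^N$ points. Let $F_x$ be a net point nearest to $D_x^{\rm low}$ if $x$ is typical, and let $F_x=0$ otherwise.

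\emph{The surrogate view.} Given $x$, let $Z$ consist of $m$ independent samples from $Q_{D_x}$ if $x$ is typical, and from $Q_{D^0}$ otherwise. Obtain $\widetilde V$ from $V$ by using $Z$ in place of the $m$ samples from $P_x$. Proposition~\ref{prop:exp}(ii) gives the bound $\mathcal E$. Mutual information is at most the average relative entropy to any reference measure. Given $F_x$, we use the reference $Q_{D^0+F_x}^{\otimes m}$. By Proposition~\ref{prop:exp}(i) and \eqref{eq:high},
\begin{align*}
I(x;Z)&\le H(F_x)+I(x;Z\mid F_x)\\
&\le\log\big(1+(1+\sqrt m)^N\big)+15m\,\E\big[\|D_x-D^0-F_x\|_L^2\,;\ x\text{ typical}\big]\\
&\le CN\log(md)+30\,(1+m\zeta^{k'}).
\end{align*}
Finally, $(Xx,\one^\top x)$ has $n+1\le N$ entries, each with at most $d+1$ possible values. It adds at most $N\log(d+1)$ to the information.
\end{proof}

The theorem gives a lower bound for every sparse target, linear or not.

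\begin{corollary}\label{cor:risk}
Let the label of $x$ be $h(x_{J_1},\dots,x_{J_s})$, where $h:\{\pm1\}^s\to[-1,1]$ and $J$ is a uniformly random tuple of distinct indices. In the setting of Theorem~\ref{thm:main}, every fully connected learner has expected square loss at least
\[
\operatorname{Var}(h)-2s\,\mathcal I/d-4\mathcal E ,
\]
even if it is told $J$ and $h$.
\end{corollary}
\begin{proof}
Condition on $J$ and the seed. By Proposition~\ref{prop:view}, the prediction is then a function of $V$. Clipping it to $[-1,1]$ does not increase the loss, and makes the loss at most $4$. So replacing $V$ by $\widetilde V$ costs at most $4\mathcal E$. By Pinsker's inequality, the best prediction from $\widetilde V$ has loss
\[
\operatorname{Var}(h)-\E\big(\E[h\mid\widetilde V]-\E h\big)^2\ge\operatorname{Var}(h)-2I(x_J;\widetilde V).
\]
Han's inequality says that the average of $H(x_J\mid\widetilde V)$ over $J$ is at least $\frac sdH(x\mid\widetilde V)$. Since $H(x_J)=\frac sdH(x)$, the average of $I(x_J;\widetilde V)$ is at most $\frac sdI(x;\widetilde V)$.
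\end{proof}

\begin{example}[The Hadamard problem]
Let $x$ be a uniformly random row of the $d\times d$ Sylvester--Hadamard matrix, and let $X$ consist of any $n\le d^\alpha$ distinct rows, so that $\lambda=n/d$. Suppose that $\mu$ is spread with finite moments, $m\le d^\beta$ and $\alpha<1/(\beta+1)$. Then every nonconstant feature has risk at least $1-o(1)$.

To see this, take $k=\lceil\beta\rceil$, $k'=k+1$ and a large constant $K$. The rows are orthogonal and closed under element-wise products. All but $(n+1)^k=o(d)$ rows $x$ therefore satisfy $\sum_ix_i\xi_i^{\otimes j}=0$ for $0\le j\le k$. These rows are typical and have $Xx=0$, $\one^\top x=0$ and $D_x^{\rm low}=0$. The bound \eqref{eq:high} used only $\E xx^\top=I$, and $m\zeta^{k+1}\to0$ because $(k+1)(1-\alpha)>\beta$. By Proposition~\ref{prop:exp} and Pinsker's inequality, the average of $\TV(P_x^{\otimes m},Q_{D^0}^{\otimes m})$ tends to $0$. So the view is asymptotically independent of $x$, while the label has mean $0$.
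\end{example}

\section{Trading Width for Examples}

We now show that both terms of $\mathcal I$ are real. The networks in this section are trained by GD on the square loss $\frac1{2n}\sum_t(\yh(x_t)-y_t)^2$, where $x_t$ is the $t$-th training input.

\subsection{The Cumulant Reparameterization}

The empirical joint cumulant of $z^1,\dots,z^r\in\RR^m$ is the multilinear form
\[
\hat\kappa(z^1,\dots,z^r)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{P\in\pi}\Big(\frac1m\sum_{j=1}^m\prod_{i\in P}z^i_j\Big),
\]
where $\pi$ ranges over the partitions of $\{1,\dots,r\}$. Let $k\ge2$ with $\kappa_{k+1}\ne0$, and let $\varepsilon>0$. The \emph{cumulant network} of order $k$ is $\yh(x)=q(a)^\top Wx$, where the polynomial reparameterization $q:\RR^m\to\RR^m$ is defined by
\[
q(a)^\top z=\varepsilon\,a^\top z+\frac1{\kappa_{k+1}}\,\hat\kappa(\underbrace{a,\dots,a}_{k},z).
\]

\begin{theorem}\label{thm:upper}
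Let $\mu$ be standardized, with finite $L^{2(k+1)^2}$ norm $b$, and let $n\le d$. Start the cumulant network at $a=0$, and take one GD step on all parameters with step size $1/\varepsilon$. If $\varepsilon$ is small enough, then the risk on the single feature problem is at most
\[
4d\Big(\frac kn\Big)^k+\frac{(Ckb)^{7k}}{\kappa_{k+1}^2}\cdot\frac dm\Big(\frac dn\Big)^k ,
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
We have $q(0)=0$, and the Jacobian of $q$ at $0$ is $\varepsilon I$. So the step leaves $W=W_0$ unchanged and sets $a=Wg$, where $g=X^\top y/n$. The pairs $(a_j,(Wx)_j)$ are i.i.d.\ copies of $(w^\top g,w^\top x)$, where $w$ has i.i.d.\ entries from $\mu$. Cumulants are multilinear, and mixed cumulants of independent variables vanish. The population version of $\hat\kappa(a,\dots,a,Wx)$ is therefore $\kappa_{k+1}\sum_ig_i^kx_i$. With $r=k+1$, we claim that
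\begin{equation}\label{eq:emp}
\E_W\Big(\hat\kappa(Wg,\dots,Wg,Wx)-\kappa_{k+1}\sum_ig_i^kx_i\Big)^2\le(Crb)^{4r}\,\frac{|g|^{2k}|x|^2}m .
\end{equation}

By homogeneity, assume $|g|=|x|=1$. We use the Marcinkiewicz--Zygmund inequality in the form $\|\sum_iY_i\|_p\le C\sqrt p\,(\sum_i\|Y_i\|_p^2)^{1/2}$, valid for independent centered $Y_i$ and $p\ge2$. It shows that $w^\top g$ and $w^\top x$ have $L^{2r^2}$ norm at most $Crb$. By H\"older's inequality, a product of $j\le r$ such factors has $L^{2r}$ norm at most $(Crb)^j$, and so does its empirical mean. A second application shows that this empirical mean differs from its expectation by at most $C\sqrt{r/m}\,(Crb)^j$ in $L^{2r}$. In each term of $\hat\kappa$, replace the at most $r$ empirical means by their expectations one at a time, and apply H\"older's inequality. Since the coefficients have total size at most $r^r$, this proves \eqref{eq:emp}.

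For the single feature problem, $g_J=1$, and every other $g_i$ is an average of $n$ independent signs. Thus $\E g_i^{2k}\le(2k-1)!!/n^k\le(k/n)^k$ for $i\ne J$, and
\[
\E\Big(\sum_ig_i^kx_i-x_J\Big)^2\le d\Big(\frac kn\Big)^k,\qquad\E|g|^{2k}\le\Big(1+\frac{dk}n\Big)^k\le\Big(\frac{2dk}n\Big)^k .
\]
The remaining term $\varepsilon\,g^\top W^\top Wx$ of the prediction has second moment at most $\frac d3(k/n)^k$ for small $\varepsilon$. The risk is at most three times the sum of these three mean square errors.
\end{proof}

\subsection{The Exact Trade-off}

\begin{theorem}\label{thm:stair}
Let $\mu$ be standardized and spread, with all moments finite. Let $m=\lceil d^\beta\rceil$ and $n=\lceil d^\alpha\rceil$, where $\beta\ge1$ and $0<\alpha<1$. Define $\alpha^*(\beta)$ by \eqref{eq:stair}. On the single feature problem, as $d\to\infty$:
\begin{enumerate}
\item[(i)] If $\alpha<\alpha^*(\beta)$, then every fully connected learner has risk at least $1-o(1)$.
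\item[(ii)] If $\alpha>\alpha^*(\beta)$, then a cumulant network has risk $o(1)$ after one GD step.
\end{enumerate}
Moreover, $\alpha^*(\beta)\ge1/\beta$.
\end{theorem}
\begin{proof}
Let $\cK=\{k\ge1:\kappa_{k+1}\ne0\}$, which contains $1$.

(i) Let $k$ be the largest element of $\cK$ with $k\alpha<1$, and let $k'$ be the next element of $\cK$. Then $1/k'\le\alpha<\alpha^*(\beta)$. This forces $\alpha<1-(\beta-1)/k'$, that is, $\beta-k'(1-\alpha)<1$. If there is no next element, choose any $k'>k$ that satisfies this inequality. Fix $K>k'$ with $K(1-\alpha)/6>\beta+1$. With probability $1-o(1)$ over $X$, we have $\zeta\le d^{\alpha-1+o(1)}$. Then $\mathcal E=o(1)$ and
\[
\mathcal I\le d^{k\alpha+o(1)}+d^{\beta-k'(1-\alpha)+o(1)}=d^{1-\Omega(1)} .
\]
Now apply Corollary~\ref{cor:risk}.

(ii) Some $k\in\cK$ satisfies $k\alpha>1$ and $\beta>1+k(1-\alpha)$. Then $k\ge2$, and both terms in Theorem~\ref{thm:upper} tend to $0$.

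For the last claim, $1/k\ge1/\beta$ if $k\le\beta$, and $1-(\beta-1)/k\ge1/\beta$ if $k\ge\beta$.
\end{proof}

The proof of (i) applies equally to smaller $m$ and $n$, and to all targets of Corollary~\ref{cor:risk} with $s=d^{o(1)}$. When $\alpha^*(\beta)=1$, the exponent is attained by an ordinary linear neuron.

\begin{example}[Gaussian initialization]
Here $\cK=\{1\}$ and $\alpha^*\equiv1$, so width does not help. No other distribution behaves this way. If $\cK$ is finite, then the characteristic function is the exponential of a polynomial, and Marcinkiewicz's theorem says that $\mu$ is Gaussian. Otherwise $\alpha^*(\beta)\to0$ as $\beta\to\infty$, because $\alpha^*(k)=1/k$ for $k\in\cK$.
\end{example}

\begin{example}[Uniform initialization]\label{ex:unif}
On $[-\sqrt3,\sqrt3]$ the odd cumulants vanish, and $\kappa_{2j}=12^jB_{2j}/(2j)$, where $B_{2j}$ is a Bernoulli number. In particular $|\kappa_{2j}|\ge1$, and $\cK$ is the set of odd numbers. The staircase begins as follows.
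\[
\begin{array}{c|cccc}
\beta&[1,3]&[3,\frac{13}3]&[\frac{13}3,5]&[5,\frac{33}5]\\[2pt]\hline
\alpha^*(\beta)&(4-\beta)/3&1/3&(6-\beta)/5&1/5
\end{array}
\]
Width $d$ needs $d^{1-o(1)}$ examples. Width $d^2$ lowers the exponent to $2/3$, and width $d^3$ lowers it to $1/3$. Width $d^4$ does not lower it further.
\end{example}

For symmetric initializations, the same exponent governs all sparse linear targets.

\begin{corollary}
In Theorem~\ref{thm:stair}(ii), let $\mu$ be symmetric, and fix $s$ and $\delta>0$. There is a fully connected learner of width $O(d^\beta)$ that uses $O(d^\alpha)$ examples and has the following property. For every target $\theta^\top x$ with $|\theta|\le1$ and at most $s$ nonzero weights, its test loss is at most $\delta$ with probability $1-o(1)$.
\end{corollary}
\begin{proof}
Take $k$ as in the proof of (ii). It is odd, by symmetry. First train one cumulant network on any linear target with $|\theta|\le2$. Each $g_i-\theta_i$ has $L^{2k}$ norm $O(n^{-1/2})$. Hence $\E|g^{\odot k}-\theta^{\odot k}|^2=O(1/n+d/n^k)$ and $\E|g|^{2k}=O((d/n)^k)$. The trained network is a linear function $\hat\theta^\top x$. By \eqref{eq:emp}, for small $\varepsilon$ we get $\E|\hat\theta-\theta^{\odot k}|^2=o(1)$, uniformly in $\theta$.

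Now add the outputs of $T$ such networks with independent input weights. Train them one after another, each with one step on a fresh batch. The residual target evolves as $\theta_{t+1}=\theta_t-\theta_t^{\odot k}$, up to an error that tends to $0$ in probability. On the ball of radius $2$ this map has a Lipschitz constant independent of $d$. So for fixed $T$ it suffices to study the exact recursion. There each $|\theta_{t,i}|$ decreases by $|\theta_{t,i}|^k$ in step $t$, whence $|\theta_{T,i}|^k\le1/T$. The test loss $|\theta_T|^2\le sT^{-2/k}$ is below $\delta$ for a large constant $T$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:upper} are explicit in $k$. They therefore also locate the width at which a fully connected layer approaches the sample size of the sparse network.

\begin{theorem}\label{thm:quasi}
Let $\mu$ be uniform on $[-\sqrt3,\sqrt3]$. Suppose that $n/\log d\to\infty$ and $n=d^{o(1)}$. For a constant $\gamma>0$, let
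\[
m=\Big\lceil\exp\Big(\gamma\,\frac{\log^2d}{\log(n/\log d)}\Big)\Big\rceil .
\]
If $\gamma<1$, then every fully connected learner has risk at least $1-o(1)$. If $\gamma>1$, then a cumulant network has risk $o(1)$.
\end{theorem}
\begin{proof}
Let $k^*=\log d/\log(n/\log d)$. Then $m=\lceil d^{\gamma k^*}\rceil$, $k^*\to\infty$ and $k^*=o(\log d)$. Pick $\gamma'$ strictly between $\gamma$ and $1$, and an odd $k=(\gamma'+o(1))k^*$. Since $\log(n/k)=(1+o(1))\log(n/\log d)$, both $(n/k)^k$ and $\binom{n+k+1}k$ equal $d^{\gamma'+o(1)}$.

If $\gamma<\gamma'<1$, use Corollary~\ref{cor:risk} with $k'=k+1$, $K=12k$ and $b\le\sqrt3$. With probability $1-o(1)$ we have $\zeta=d^{-1+o(1)}$. Then $m\zeta^{k'}\to0$, $\mathcal E\to0$ and $\mathcal I\le d^{\gamma'+o(1)}$. If $1<\gamma'<\gamma$, then the two terms of Theorem~\ref{thm:upper} are at most $d^{1-\gamma'+o(1)}$ and $d^{(\gamma'-\gamma+o(1))k^*}$, because $|\kappa_{k+1}|\ge1$.
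\end{proof}

\subsection{Hidden Sparse Networks}\label{sec:dich}

It remains to treat heavy tails. Call a neuron with weights $w$ a \emph{spindle} for input $i$ if
\[
|w_i|\ge d\Big(1+\sum_{j\ne i}|w_j|\Big).
\]
Such a neuron computes $w_ix_i$ up to a relative error of $1/d$ on every input. A layer with a spindle for each input thus contains the input layer of the sparse network.

\begin{theorem}\label{thm:dich}
For every spread distribution $\mu$ and the single feature problem, the following are equivalent.
\begin{enumerate}
\item[(a)] There is a $\beta$ such that for every $\alpha>0$ and infinitely many $d$, a fully connected learner of width at most $d^\beta$ reaches risk at most $1/2$ from at most $d^\alpha$ examples.
\item[(b)] There are $\beta$ and $C$ such that for infinitely many $d$, a network of width at most $d^\beta$ with a fully connected input layer reaches risk at most $1/2$ after one GD step on at most $C\log d$ examples.
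\item[(c)] Some absolute moment of $\mu$ is infinite.
\item[(d)] There is an integer $\beta$ such that for infinitely many $d$, with probability at least $1-1/d$, the initial layer of width $d^\beta$ has a spindle for every input.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (b) implies (a). Theorem~\ref{thm:stair}(i) with $\alpha<1/\beta$ shows that (a) implies (c).

\emph{(c) implies (d).} Let $t(N)$ be the least $t\ge1$ with $\Pr(|w|>t)\le1/N$. We claim that some integer $p\ge4$ satisfies $\Pr(|w|>d^2t(d))>d^{-p}$ for infinitely many $d$. Otherwise, for each $p\ge4$ we have $t(d^p)\le d^2t(d)$ for all large $d$. This implies $t(N)\le AN^{3/p}$ for a constant $A=A(p)$, by induction. Indeed, for large $N$ and $d=\lceil N^{1/p}\rceil<N$,
\[
t(N)\le d^2t(d)\le A(2N^{1/p})^{2+3/p}\le AN^{3/p}.
\]
As $p$ is arbitrary, all moments would be finite. This proves the claim.

For these $d$, a neuron is a spindle for $i$ whenever $|w_i|>d^2t(d)$ and all its other weights are at most $t(d)$ in absolute value. This has probability at least $d^{-p}/e$. With $d^{p+1}$ neurons, some input lacks a spindle with probability at most $de^{-d/e}$, which is below $1/d$ for large $d$.

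\emph{(d) implies (b).} Let $h(x)=\tanh(Wx)$ element-wise, and let
\[
\yh(x)=q(a)^\top h(x),\qquad q_j(a)=\frac{\sinh a_j}{\sum_l\cosh a_l}\,.
\]
One GD step of size $mn$ from $a=0$ leaves $W$ unchanged and gives $a_j=\sum_ty_th_j(x_t)$. So $\yh$ is the mixture of the $2m$ functions $\pm h_j$ with weights proportional to $e^{\pm a_j}$. Its empirical correlation with the label is within $\log(2m)/n$ of the best of these functions. By Hoeffding's lemma, the expected largest deviation between their empirical and true correlations is at most $\sqrt{2\log(2m)/n}$. A spindle for $J$, with the right sign, has true correlation at least $\tanh d$. Since $|\yh|\le1$, we have $(\yh-x_J)^2\le2(1-\yh x_J)$. The risk is therefore at most
\[
2(1-\tanh d)+\frac{2\log(2m)}n+4\sqrt{\frac{2\log(2m)}n}+\frac4d .
\]
For $m=d^\beta$ and large $d$, this is below $1/2$ once $n$ is a large enough multiple of $\log d$.
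\end{proof}

\section{Conclusion and Future Work}

For spread i.i.d.\ initializations, a fully connected input layer can approach the sample efficiency of the sparse network in only two ways. Either its width is superpolynomial, or its initial weights already contain the sparse network. When all moments are finite and the width is polynomial, the number of examples needed is a power of $d$, and the cumulants of the initialization determine the exponent. Several questions remain.
\begin{itemize}
\item Our expansion needs a continuous component in $\mu$. Does the staircase \eqref{eq:stair} also hold for random sign initialization?
\item The cumulant network is designed to cancel the Gaussian part of the activations. Does a standard architecture gain anything from a non-Gaussian initialization?
\item Adam and weight normalization in the input layer are not of the form \eqref{eq:update}. Their trade-off between width and examples is open.
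\end{itemize}

\section*{Broader Impact}
The results are mathematical and concern the choice of architecture and initialization when features outnumber examples. We foresee no direct societal consequences.

\begin{thebibliography}{99}\small
\bibitem{abbe} E.~Abbe and E.~Boix-Adser\`a. On the non-universality of deep learning: quantifying the cost of symmetry. \emph{NeurIPS}, 2022.
\bibitem{parity} E.~Abbe, E.~Cornacchia, J.~H\k{a}z{\l}a and D.~Kougang-Yombi. Learning high-degree parities: the crucial role of the initialization. \emph{ICLR}, 2025.
\bibitem{reparam} E.~Amid and M.~K.~Warmuth. Reparameterizing mirror descent as gradient descent. \emph{NeurIPS}, 2020.
\bibitem{winnow} E.~Amid and M.~K.~Warmuth. Winnowing with gradient descent. \emph{COLT}, 2020.
\bibitem{bally} V.~Bally and L.~Caramellino. Asymptotic development for the CLT in total variation distance. \emph{Bernoulli} 22, 2016.
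\bibitem{comon} P.~Comon. Independent component analysis, a new concept? \emph{Signal Processing} 36, 1994.
\bibitem{ghosh} A.~Ghosh, B.~Yu, M.~K.~Warmuth and P.~Bartlett. Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967, 2026.
\bibitem{glorot} X.~Glorot and Y.~Bengio. Understanding the difficulty of training deep feedforward neural networks. \emph{AISTATS}, 2010.
\bibitem{fastica} A.~Hyv\"arinen and E.~Oja. A fast fixed-point algorithm for independent component analysis. \emph{Neural Computation} 9, 1997.
\bibitem{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{eg} J.~Kivinen and M.~K.~Warmuth. Exponentiated gradient versus gradient descent for linear predictors. \emph{Information and Computation} 132, 1997.
\bibitem{lza} Z.~Li, Y.~Zhang and S.~Arora. Why are convolutional nets more sample-efficient than fully-connected nets? \emph{ICLR}, 2021.
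\bibitem{ng} A.~Y.~Ng. Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. \emph{ICML}, 2004.
\bibitem{tropp} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12, 2012.
\bibitem{versh} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge University Press, 2012.
\bibitem{spindly} M.~K.~Warmuth, W.~Kot{\l}owski and E.~Amid. A case where a spindly two-layer linear network decisively outperforms any neural network with a fully connected input layer. \emph{ALT}, 2021.
\bibitem{noise} M.~K.~Warmuth, W.~Kot{\l}owski, M.~Jones and E.~Amid. How rotation invariant algorithms are fooled by noise on sparse targets. \emph{ALT}, 2025. Earlier version: arXiv:2403.02697.
\bibitem{span} M.~K.~Warmuth and S.~V.~N.~Vishwanathan. Leaving the span. \emph{COLT}, 2005.
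\bibitem{yb} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics} 27, 1999.
\end{thebibliography}

\appendix

\section{Size of the Cumulant Polynomial}\label{app:size}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
Let $\bar\omega$ be the average of the $\omega_i$. The vectors $\omega_i-\bar\omega$ sum to zero. So after any of them have been chosen, one of the remaining ones has a nonpositive inner product with the current sum. Order the coordinates greedily in this way. Every initial sum of the centered vectors then has squared norm at most $\sum_i|\omega_i-\bar\omega|^2\le n/d\le\lambda$, and hence so does every final sum. Since $d|\bar\omega|\le\lambda^{1/3}$, all initial and final sums of the $\omega_i$ have norm at most $2\lambda^{1/3}$.

Fix $l$ and let $B=\sum_{i>l}\Delta_i$. It has no terms of degree below $2$. As $x_i^2=1$, we have $B^{(2)}=v\sum_{i>l}\omega_i^\top u$, and so $R^2\|B^{(2)}\|\le2R^2\lambda^{1/3}\le1/4$. For $r\ge3$,
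\[
B^{(r)}=\frac{\kappa_r}{r!}\sum_{j=1}^r\binom rj\,v^j\cdot d^{-j/2}\sum_{i>l}x_i^j\,(\xi_i^\top u)^{r-j}.
\]
For $p\ge1$ and scalars $t_i$, the tensor $\sum_it_i\xi_i^{\otimes p}$ is $\Xi$ times the matrix with rows $t_i\xi_i^{\otimes(p-1)}$. Since $\Xi$ has operator norm $1$, the Frobenius norm of this tensor is at most $\lambda^{(p-1)/2}|t|$. For $j<r$, the factor following $v^j$ therefore has norm at most $d^{(1-j)/2}\lambda^{(r-j-1)/2}\le\lambda^{(r-2)/2}$. For $j=r$, it has norm at most $d^{1-r/2}\le\lambda^{(r-2)/2}$. By \eqref{eq:cum} and $(r-2)/2\ge r/6$,
\[
R^r\|B^{(r)}\|\le(2ebR\lambda^{1/6})^r=2^{-r}.
\]
These terms sum to at most $1/4$.
\end{proof}

\section{Expansion of the Activation Distribution}\label{app:exp}

We first recall the facts about Hermite polynomials that we need \cite{janson}. Let $G$ be standard Gaussian in $\RR^{n+1}$. For $B$ homogeneous of degree $r$, define $H_B$ by $B(-\nabla)e^{-|z|^2/2}=H_B(z)e^{-|z|^2/2}$. Then $\|H_B(G)\|_2=\sqrt{r!}\,\|B\|$, and $\E H_B(G)=0$ if $r\ge1$. Gaussian hypercontractivity gives
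\begin{equation}\label{eq:hyper}
\|H_B(G)\|_K\le(K-1)^{r/2}\sqrt{r!}\,\|B\|\le K^r\|B\|\qquad(r\le K).
\end{equation}
For measurable $\varphi$ with $|\varphi|\le1$ and for $t>0$, let $\varphi_t(z)=\E\varphi(z+tG)$. Differentiating the Gaussian kernel gives
\begin{equation}\label{eq:ibp}
B(\nabla)\varphi_t(z)=t^{-r}\,\E[\varphi(z+tG)H_B(G)],\qquad|B(\nabla)\varphi_t(z)|\le(K/t)^r\|B\|\qquad(r\le K).
\end{equation}
None of these bounds depends on the dimension.

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Set
\[
\ell=Kb\log d,\quad\sigma=\frac c{4\ell},\quad p=c\sigma,\quad\tau=\frac{\sigma\sqrt p}2,\quad L=\frac K\tau,\quad\rho=\frac LR,\quad\varepsilon=d^{-K},\quad\delta=d^{-K^2}.
\]
Then $L\ge K$ and $\rho\le C\ell^{5/2}\lambda^{1/6}$. For large $C_0$ this gives $\rho\le\zeta^{1/6}/4\le1/4$, which is the required bound on $L$. Since $R\le d$, we also have $\delta\le\varepsilon\le L\varepsilon\le\rho^K$.

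Fix a typical $x$ and order the coordinates as in Lemma~\ref{lem:size}. With independent standard Gaussians $\gamma_i$, define
\[
Y_i=\Big(w_i\xi_i,\frac{w_ix_i}{\sqrt d}\Big),\quad Y_i^0=\Big(w_i\xi_i,\frac{\gamma_i}{\sqrt d}\Big),\quad S_l=\sum_{i\le l}Y_i+\sum_{i>l}Y_i^0,\quad U_l=S_l-Y_l .
\]
The law of $S_d$ is $P_x$. The law of $S_0$ depends neither on $x$ nor on the ordering.

\medskip\noindent\emph{Step 1: a Gaussian component.} We claim that each sum $S$ among the $S_l$ and $U_l$ is within total variation $\delta$ of a variable $\tau G+S'$, with $S'$ independent of $G$.

Consider the Gaussian of variance $\sigma^2$ centered at the midpoint of the interval in the definition of spread. Its mass outside the interval is at most $2e^{-8\ell^2}$. Conditioned on the interval, it has density at most $1/\sigma$. So $\mu$ is a mixture in which this conditioned Gaussian has weight $p$. Let $\chi_i\in\{0,1\}$ indicate that $w_i$ is drawn from this component. Removing the conditioning for all $i$ changes the law by at most $2de^{-8\ell^2}\le\delta/2$.

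Let $\Sigma_i$ be the covariance of the $i$-th summand of $S$ before this change. After the change, and given $\chi$, the sum is a centered Gaussian with covariance at least $\sigma^2\sum_i\chi_i\Sigma_i$ plus an independent vector. We have $0\preceq\Sigma_i\preceq2\lambda I$. The covariance of $S_l$ differs from $I$ only by the off-diagonal block $\sum_{i\le l}\omega_i$. So Lemma~\ref{lem:size} gives
\[
\sum_i\Sigma_i\succeq(1-2\lambda^{1/3}-2\lambda)I\succeq\tfrac12I .
\]
We use the matrix Chernoff bound \cite{tropp}: if independent positive semidefinite matrices of size $n+1$ have norm at most $A$, and their expected sum is at least $MI$, then their sum is at least $\frac M2I$ except with probability $(n+1)e^{-M/(8A)}$. Hence $\sigma^2\sum_i\chi_i\Sigma_i\succeq\tau^2I$ except with probability $(n+1)e^{-p/(32\lambda)}$. This probability is at most $\delta/2$, because $\lambda\le1/(C_0\ell^{15})$. Outside the exceptional event we can split off $\tau G$, which proves the claim.

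Now fix a measurable $\varphi$ with $|\varphi|\le1$, and let $f=\varphi_\varepsilon$. Apply \eqref{eq:ibp} at scale $\tau$ to the approximating variable, and at scale $\varepsilon$ to the total variation error. For $B$ homogeneous of degree $K$ and every $z$, this gives
\begin{equation}\label{eq:smooth}
|\E\,B(\nabla)f(U_l+z)|\le\big(L^K+2\delta(K/\varepsilon)^K\big)\|B\|\le3L^K\|B\| .
\end{equation}

\medskip\noindent\emph{Step 2: replacing the summands.} For a random vector $Y$, let $M_Y(z)=\sum_{j<K}\E(z^\top Y)^j/j!\in\cP$. By the definition of cumulants, $M_{Y_l}=e^{\Delta_l}M_{Y_l^0}$ in $\cP$. Let $B_l=\exp(\sum_{i>l}\Delta_i)\in\cP$. Then
\begin{equation}\label{eq:match}
B_lM_{Y_l}=B_{l-1}M_{Y_l^0},\qquad\|B_l\|_R\le e^{1/2}\le2 .
\end{equation}
For $Y\in\{Y_l,Y_l^0\}$ and $1\le j\le K$, the $L^j$ norm of $|Y|$ is at most $2b\sqrt{j\lambda}$. Hence
\[
\E|Y|^j/j!\le(2eb\sqrt\lambda)^j\le R^{-j}.
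\]
Given $B\in\cP$, expand $B^{(r)}(\nabla)f(U_l+Y)$ in powers of $Y$ through order $K-r-1$, with integral remainder. The remainder involves the operator $(Y^\top\nabla)^{K-r}B^{(r)}(\nabla)$, which is homogeneous of degree $K$. Since $Y$ is independent of $U_l$, we can apply \eqref{eq:smooth} conditionally on $Y$. Summing over $r$,
\[
\big|\E\,B(\nabla)f(U_l+Y)-\E\,(BM_Y)(\nabla)f(U_l)\big|\le3L^K\sum_{r<K}\|B^{(r)}\|R^{r-K}=3\rho^K\|B\|_R .
\]
Use this for $(B_l,Y_l)$ and for $(B_{l-1},Y_l^0)$. By \eqref{eq:match}, the numbers $\E B_l(\nabla)f(S_l)$ and $\E B_{l-1}(\nabla)f(S_{l-1})$ differ by at most $12\rho^K$. Since $B_d=1$ and $B_0=e^{D_x}$,
\begin{equation}\label{eq:lind}
\big|\E f(S_d)-\E\,e^{D_x}(\nabla)f(S_0)\big|\le12d\rho^K .
\end{equation}

\medskip\noindent\emph{Step 3: removing the smoothing.} Let $B\in\cP$ with $\|B\|_L\le2$, and let $S$ and $S'$ be as in Step~1. By \eqref{eq:ibp}, replacing $S$ by $\tau G+S'$ changes $\E B(\nabla)f(S)$ by at most $2\delta\varepsilon^{-(K-1)}\|B\|_L\le4\varepsilon$. The result equals $\E B(\nabla)\varphi_\tau(S'+\varepsilon G)$. Again by \eqref{eq:ibp}, the function $B(\nabla)\varphi_\tau$ is $2L$-Lipschitz. Therefore
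\begin{equation}\label{eq:unsmooth}
\big|\E\,B(\nabla)f(S)-\E\,B(\nabla)\varphi_\tau(S')\big|\le4\varepsilon+2L\varepsilon\sqrt{n+1}\le6d\rho^K .
\end{equation}
For $B=1$ and $S=S_d$, this gives $|\E f(S_d)-\E\varphi(S_d)|\le6d\rho^K+2\delta$.

Fix one approximation $\tau G+S_0'$ of $S_0$, the same for all $x$, and let $Q$ be its law. For $D\in\cP$ with $D(0)=0$, define
\[
\psi_D(z)=\E\Big[\sum_{1\le r<K}\tau^{-r}H_{(e^D)^{(r)}}(G)\ \Big|\ \tau G+S_0'=z\Big].
\]
Then $\int\psi_D\,dQ=0$, and \eqref{eq:ibp} gives $\E\,e^D(\nabla)\varphi_\tau(S_0')=\int\varphi\,(1+\psi_D)\,dQ$. Combine this with \eqref{eq:lind}, and with \eqref{eq:unsmooth} for $B=e^{D_x}$ and $S=S_0$. For all $|\varphi|\le1$ we obtain
\begin{equation}\label{eq:signed}
\Big|\int\varphi\,dP_x-\int\varphi\,(1+\psi_{D_x})\,dQ\Big|\le Cd\rho^K .
\end{equation}

\medskip\noindent\emph{Step 4: passing to probability measures.} Let $\bar\psi_D$ be $\psi_D$ clipped to $[-\frac14,\frac14]$. Define $Q_D$ by the density
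\[
\frac{dQ_D}{dQ}=1+\bar\psi_D-\int\bar\psi_D\,dQ\ \ge\ \frac12 .
\]
Conditional expectation contracts $L^K$ norms. So for $\|D\|_L,\|D'\|_L\le1$, the bound \eqref{eq:hyper} gives
\[
\|\psi_D-\psi_{D'}\|_{L^K(Q)}\le\|e^D-e^{D'}\|_L\le e\,\|D-D'\|_L .
\]
Clipping and centering contract $L^2(Q)$ distances, and relative entropy is at most the $\chi^2$ divergence. Hence $\KL(Q_D\|Q_{D'})\le2e^2\|D-D'\|_L^2$, which proves (i).

For typical $x$, the polynomial $e^{D_x}-1$ has no terms of degree below $2$. Thus
\[
\|\psi_{D_x}\|_{L^K(Q)}\le\|e^{D_x}-1\|_L\le\rho^2\,\|e^{D_x}-1\|_R\le\rho^2 .
\]
It follows that $\int|\psi_{D_x}-\bar\psi_{D_x}|\,dQ\le4^{K-1}\rho^{2K}\le\rho^K$, and hence also $|\int\bar\psi_{D_x}\,dQ|\le\rho^K$. Together with \eqref{eq:signed} and $\rho\le\zeta^{1/6}$, this proves (ii).
\end{proof}

\end{document}
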